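\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\mvk}{\textbf{\textit{mv-K}}}
\newcommand{\yields}{\vartriangleright}
\newcommand{\nyields}{\ntriangleright}

\title{A Short Completeness Proof for\\ the Many-Valued Modal Logic \mvk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Karniel and Kaminski:
for any finite linearly ordered set of truth values and any connectives given
by truth tables, the sequent calculus \mvk{} is sound and strongly complete
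for many-valued Kripke models with a two-valued accessibility relation.
Completeness rests on Scott's two-sided form of Lindenbaum's lemma, which
supplies both the refuting world and all the successors that the canonical
model needs. The tree construction, K\"onig's lemma, the derived rules, and
the auxiliary modal sequents of the original proof all become unnecessary.
For finitely many assumptions, the same argument gives a finite countermodel
of bounded size.
\end{abstract}

\section{Introduction}
\label{s:introduction}

The two-valued modal logic K is obtained from the classical sequent calculus
by adding the rule
\[
\frac{\Gamma \rightarrow \varphi}{\Box\Gamma \rightarrow \Box\varphi}
\]
Its completeness proof has one modal step. If a world of the canonical model
refutes the conclusion of this rule, then the premise is not derivable, and
Lindenbaum's lemma turns this fact into a successor of that world.

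In this paper we show that one such step also suffices for \mvk{}, the
many-valued counterpart of K due to Karniel and Kaminski~\cite{KK}. In this
logic the truth values form a finite chain, the propositional connectives have
arbitrary truth tables, and $\Box$ and $\Diamond$ denote the infimum and the
supremum over the successors of a world. The main result of~\cite{KK},
Theorem~6 there, says that a sequent is derivable from a possibly infinite set
of sequents exactly when it holds in all Kripke models of that set. We prove
this statement, for the same calculus and with no added assumption.

In~\cite{KK}, which contains the only earlier proof known to us, a successor
of a world $u$ is built by choosing, for every formula $\psi$, a value in the
interval between the values of $\Box\psi$ and $\Diamond\psi$ at $u$. Showing
that these infinitely many choices can be made consistently takes three steps.
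First, the intervals are proved nonempty, by a case analysis based on several
derived modal sequents \cite[Examples~2 and~4, Lemma~10]{KK}. Second,
K\"onig's lemma, applied to a tree of partial choices, reduces the problem to
finitely many formulas. Third, a derived rule \cite[rule~(14)]{KK}, whose
derivation is left out there because of its length, moves these formulas to
the succedent, where a modal rule can be applied to them. The propositional
part of the argument is quoted from Kaminski and Francez~\cite{KF}.

In~\cite{Scott}, Scott proves a form of Lindenbaum's lemma in which both sides
of a sequent may be infinite; see also~\cite{SS}. This is our
Lemma~\ref{l:scott}. Building Kripke models from maximal underivable two-sided
sequents is likewise an established method. In~\cite{AL,LA}, Avron and Lahav
develop it for a large family of ordinary sequent calculi, and they also
obtain subformula properties by restricting the formulas allowed in
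derivations. Their work is the closest to ours in technique.

In~\cite{Fitting}, \cite{Takano}, and~\cite{Bou}, completeness is proved for
other calculi of finite-valued modal logic. Of these, Takano's~\cite{Takano}
is the nearest to \mvk{}. It admits arbitrary connectives and has the
subformula property, but, as discussed in~\cite{KK}, it treats necessity
only, and its completeness theorem is the weak one.

Our contribution is the observation that Scott's lemma, applied to labelled
formulas, removes all three steps above. We do not choose the values that a
successor of $u$ takes. We only name the set $u^\times$ of labelled formulas
that it must \emph{avoid}.\footnote{That the canonical accessibility relation
can be described in this way is noted in \cite[footnote~7]{KK}.} This set
stands in the succedent from the start, so the modal rules apply to it
directly, and an empty interval needs no separate treatment. Scott's lemma
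takes the place of the one-sided Lindenbaum lemma that the original proof also
needs, and its proof is one use of Zorn's lemma and one cut. We include that
proof, as well as the propositional part and soundness, so no result of the
papers cited above is assumed.

Section~\ref{s:logic} recalls \mvk{}, states the theorem, and proves
soundness. Section~\ref{s:proof} is the whole proof of strong completeness.
Section~\ref{s:fmp} records what the same proof gives for a finite set of
assumptions.

\section{The many-valued modal logic \mvk}
\label{s:logic}

The definitions in this section are those of~\cite{KK}, except that we
identify each truth value with its index.

Fix $n \geq 2$ and write $[i,j]$ for the set of integers $k$ with
$i \leq k \leq j$, which is empty for $i>j$. The truth values are the elements
of $[1,n]$ in their usual order. The set $\F$ of formulas is generated from
propositional variables by $\Box$, $\Diamond$, and any collection of
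propositional connectives. Each $\ell$-ary connective $\ast$ comes with a
truth table $\ast : [1,n]^\ell \rightarrow [1,n]$.

The elements of $\Lambda = \F \times [1,n]$ are called \emph{labelled
formulas}. A \emph{sequent} $\Gamma \rightarrow \Delta$ consists of two finite
subsets of $\Lambda$, its antecedent $\Gamma$ and its succedent $\Delta$.

A \emph{(many-valued) Kripke model} $M = \langle W,R,I \rangle$ consists of a
nonempty set $W$ of worlds, a relation $R \subseteq W \times W$, and a value
$I(u,p) \in [1,n]$ for each world $u$ and variable $p$. The values of the
other formulas are given by
\begin{align*}
I(u,\ast(\varphi_1,\ldots,\varphi_\ell))
  &= \ast(I(u,\varphi_1),\ldots,I(u,\varphi_\ell)) \\
I(u,\Box\varphi) &= \inf\{ I(v,\varphi) : uRv \} \\
I(u,\Diamond\varphi) &= \sup\{ I(v,\varphi) : uRv \}
\end{align*}
with infima and suprema taken in $[1,n]$, so that $\inf\emptyset = n$ and
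$\sup\emptyset = 1$.

A world $u$ \emph{satisfies} $(\varphi,k)$ if $I(u,\varphi) = k$. It satisfies
$\Gamma \rightarrow \Delta$ unless it satisfies all members of $\Gamma$ and no
member of $\Delta$. A model satisfies a sequent if all its worlds do. For a
set of sequents $\Sigma$, we write $\Sigma \models \Gamma \rightarrow \Delta$
if every model that satisfies all members of $\Sigma$ satisfies
$\Gamma \rightarrow \Delta$.

\begin{definition}
\label{d:times}
For $X \subseteq \Lambda$, let
\[
X^\times = \{ (\psi,m) \in \Lambda :
(\Box\psi,i),(\Diamond\psi,j) \in X
\text{ for some } i,j \text{ with } m \notin [i,j] \}
\]
\end{definition}

If $X$ is finite, then so is $X^\times$. The calculus \mvk{} has the axioms
\begin{gather}
(\varphi,k) \rightarrow (\varphi,k) \label{eq:identity} \\
(\varphi_1,k_1),\ldots,(\varphi_\ell,k_\ell) \rightarrow
(\ast(\varphi_1,\ldots,\varphi_\ell),\ast(k_1,\ldots,k_\ell))
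\label{eq:table}
\end{gather}
the two modal rules
\begin{equation}
\label{eq:modal}
\frac{(\varphi,k) \rightarrow \Gamma^\times}
     {(\Box\varphi,k),\Gamma \rightarrow} \quad k \neq n
\qquad\qquad
\frac{(\varphi,k) \rightarrow \Gamma^\times}
     {(\Diamond\varphi,k),\Gamma \rightarrow} \quad k \neq 1
\end{equation}
the left and right shifts
\begin{equation}
\label{eq:shift}
\frac{\Gamma,(\varphi,k) \rightarrow \Delta}
     {\Gamma \rightarrow \Delta,\{\varphi\} \times ([1,n]\setminus\{k\})}
\qquad\qquad
\frac{\Gamma \rightarrow \Delta,(\varphi,k)}
     {\Gamma,(\varphi,k') \rightarrow \Delta} \quad k \neq k'
\end{equation}
the left and right weakenings
\begin{equation}
\label{eq:weakening}
\frac{\Gamma \rightarrow \Delta}{\Gamma,(\varphi,k) \rightarrow \Delta}
\qquad\qquad
\frac{\Gamma \rightarrow \Delta}{\Gamma \rightarrow \Delta,(\varphi,k)}
\end{equation}
cut
\begin{equation}
\label{eq:cut}
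\frac{\Gamma' \rightarrow \Delta',(\varphi,k) \qquad
      \Gamma'',(\varphi,k) \rightarrow \Delta''}
     {\Gamma',\Gamma'' \rightarrow \Delta',\Delta''}
\end{equation}
and resolution
\begin{equation}
\label{eq:resolution}
\frac{\Gamma' \rightarrow \Delta',(\varphi,k) \qquad
      \Gamma'' \rightarrow \Delta'',(\varphi,k')}
     {\Gamma',\Gamma'' \rightarrow \Delta',\Delta''} \quad k \neq k'
\end{equation}
We write $\Sigma \vdash \Gamma \rightarrow \Delta$ if
$\Gamma \rightarrow \Delta$ can be derived by these rules from the axioms and
the members of $\Sigma$.

The next example contains the only derived sequents that we use.

\begin{example}
The sequents
\begin{equation}
\label{eq:one value}
\rightarrow \{\varphi\} \times [1,n]
\qquad\text{and}\qquad
(\varphi,k),(\varphi,k') \rightarrow \quad (k \neq k')
\end{equation}
follow from axiom~\eqref{eq:identity} by one left shift and by one right
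shift, respectively.
\end{example}

\begin{theorem}[{\cite[Theorem~6]{KK}}]
\label{t:main}
For every set of sequents $\Sigma$, finite or infinite, and every sequent
$\Gamma \rightarrow \Delta$, we have
$\Sigma \vdash \Gamma \rightarrow \Delta$ if and only if
$\Sigma \models \Gamma \rightarrow \Delta$.
\end{theorem}

\begin{proof}[Proof of the ``only if'' part]
Let $M$ satisfy $\Sigma$. We show by induction on derivations that $M$
satisfies every sequent derivable from $\Sigma$. The axioms hold by the
definition of $I$. Rules \eqref{eq:shift}--\eqref{eq:resolution} preserve
satisfaction at each single world, because there every formula has exactly
one value.

Suppose that a world $u$ fails to satisfy the conclusion of a modal
rule~\eqref{eq:modal}. Then $u$ satisfies all members of $\Gamma$, and $k$ is
the infimum (for $\Box$) or the supremum (for $\Diamond$) of
$\{ I(v,\varphi) : uRv \}$. By the side condition on $k$, this subset of
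$[1,n]$ is nonempty, so it contains $k$. Thus some successor $v$ of $u$
satisfies $(\varphi,k)$. Since
$I(u,\Box\psi) \leq I(v,\psi) \leq I(u,\Diamond\psi)$ for all $\psi$, the
world $v$ satisfies no member of $\Gamma^\times$. Hence $M$ does not satisfy
the premise.
\end{proof}

\section{The canonical model and the ``if'' part of Theorem~\ref{t:main}}
\label{s:proof}

Fix a set of sequents $\Sigma$. For arbitrary $X,Y \subseteq \Lambda$, write
$X \yields Y$ if $\Sigma \vdash \Gamma \rightarrow \Delta$ for some finite
$\Gamma \subseteq X$ and $\Delta \subseteq Y$.

We call a set $u \subseteq \Lambda$ \emph{saturated} if
$u \nyields \Lambda \setminus u$. In other words, whenever $u$ includes the
antecedent of a sequent derivable from $\Sigma$, it meets the succedent.

\begin{lemma}[cf.~\cite{Scott}]
\label{l:scott}
If $X \nyields Y$, then some saturated set includes $X$ and is disjoint
from~$Y$.
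\end{lemma}

\begin{proof}
Order the pairs $(X',Y')$ with $X \subseteq X'$, $Y \subseteq Y'$, and
$X' \nyields Y'$ by componentwise inclusion. Since sequents are finite, the
union of a nonempty chain of such pairs is again such a pair. By Zorn's lemma,
there is a maximal one, $(u,Z)$. By axiom~\eqref{eq:identity},
$u \cap Z = \emptyset$.

Suppose that some $a \in \Lambda$ lies outside $u \cup Z$. By maximality,
$u \yields Z \cup \{a\}$ and $u \cup \{a\} \yields Z$. As $u \nyields Z$, the
witnessing sequents have the forms $\Gamma' \rightarrow \Delta',a$ and
$\Gamma'',a \rightarrow \Delta''$, with $\Gamma',\Gamma'' \subseteq u$ and
$\Delta',\Delta'' \subseteq Z$. A cut on $a$ gives $u \yields Z$, a
contradiction. So $Z = \Lambda \setminus u$, and $u$ is as required.
\end{proof}

By~\eqref{eq:one value}, a saturated set $u$ contains, for each formula
$\varphi$, exactly one pair $(\varphi,k)$. That is, $u$ is a function from
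$\F$ to $[1,n]$, and we write $u(\varphi) = k$ for $(\varphi,k) \in u$.

Assume that $\Sigma$ is \emph{consistent}, i.e., that
$\emptyset \nyields \emptyset$. The \emph{canonical model}
$M_\Sigma = \langle W,R,I \rangle$ has the following components.
\begin{itemize}
\item $W$ is the set of all saturated sets. It is nonempty by
Lemma~\ref{l:scott}.
\item $uRv$ if and only if $v \cap u^\times = \emptyset$. By
Definition~\ref{d:times}, this means that
\begin{equation}
\label{eq:R}
u(\Box\psi) \leq v(\psi) \leq u(\Diamond\psi) \quad \text{for all } \psi
\end{equation}
\item $I(u,p) = u(p)$ for each variable $p$.
\end{itemize}

\begin{theorem}[The canonical model theorem]
\label{t:canonical}
In $M_\Sigma$, we have $I(u,\varphi) = u(\varphi)$ for every world $u$ and
every formula $\varphi$.
\end{theorem}

The modal step of the proof is the following lemma.

\begin{lemma}
\label{l:successor}
Let $u \in W$. If $u(\Box\psi) = k \neq n$ or $u(\Diamond\psi) = k \neq 1$,
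then there is $v \in W$ with $uRv$ and $v(\psi) = k$.
\end{lemma}

\begin{proof}
We need a saturated set that contains $(\psi,k)$ and is disjoint from
$u^\times$. Lemma~\ref{l:scott} provides one, unless
$\{(\psi,k)\} \yields \Delta$ for some finite $\Delta \subseteq u^\times$.
Suppose that there is such a $\Delta$. Each of its members is placed in
$u^\times$ by two members of $u$, so $\Delta \subseteq \Gamma^\times$ for some
finite $\Gamma \subseteq u$. By weakenings,
$\Sigma \vdash (\psi,k) \rightarrow \Gamma^\times$. Then~\eqref{eq:modal}
gives, in the two respective cases,
\[
\Sigma \vdash (\Box\psi,k),\Gamma \rightarrow
\qquad\text{or}\qquad
\Sigma \vdash (\Diamond\psi,k),\Gamma \rightarrow
\]
The antecedent is included in $u$ and the succedent is empty, which is
impossible because $u$ is saturated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:canonical}]
The two sides agree on variables. By induction on $\varphi$, it is therefore
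enough to check that the values $u(\varphi)$ obey the three recursive clauses
that define $I$.
\begin{itemize}
\item For $k_i = u(\varphi_i)$, $i = 1,\ldots,\ell$, the antecedent of
axiom~\eqref{eq:table} is included in $u$. Since $u$ is saturated,
$u(\ast(\varphi_1,\ldots,\varphi_\ell)) =
\ast(u(\varphi_1),\ldots,u(\varphi_\ell))$.
\item By~\eqref{eq:R}, $u(\Box\psi)$ is a lower bound of
$\{ v(\psi) : uRv \}$. By Lemma~\ref{l:successor}, it equals $n$ or belongs to
this set. In both cases it is the infimum.
\item By~\eqref{eq:R}, $u(\Diamond\psi)$ is an upper bound of the same set. By
Lemma~\ref{l:successor}, it equals $1$ or belongs to the set. In both cases it
is the supremum. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{t:main}]
Let $\Sigma \nvdash \Gamma \rightarrow \Delta$. Because of the weakening
rules, $\Gamma \nyields \Delta$. In particular, $\Sigma$ is consistent. By
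Theorem~\ref{t:canonical}, each world of $M_\Sigma$ satisfies exactly the
labelled formulas that it contains. Since the worlds are saturated and the
members of $\Sigma$ are derivable from $\Sigma$, the model $M_\Sigma$
satisfies $\Sigma$. By Lemma~\ref{l:scott}, some world includes $\Gamma$ and
is disjoint from $\Delta$, and this world does not satisfy
$\Gamma \rightarrow \Delta$. Hence
$\Sigma \not\models \Gamma \rightarrow \Delta$.
\end{proof}

\begin{remark}
The worlds of the canonical model in~\cite{KK} are the maximal sets $X$ with
$X \nyields \emptyset$. These are exactly the saturated sets. Indeed, a
saturated set $u$ has $u \nyields \emptyset$, and it is maximal
by~\eqref{eq:one value}, because any larger set gives some formula two labels.
Conversely, by Lemma~\ref{l:scott}, a maximal $X$ is included in a saturated
set, and so equals it. Thus $M_\Sigma$ is the model of~\cite{KK}, and
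Theorem~\ref{t:canonical} is \cite[Theorem~9]{KK}. Its version for an
extension of \mvk{} by further axioms \cite[Corollary~16]{KK} follows by
adding all instances of those axioms to $\Sigma$.
\end{remark}

\section{Decidability of \mvk}
\label{s:fmp}

In \cite[Section~5]{KK}, finite countermodels are obtained by a separate
filtration argument. For \mvk{} itself, it is enough to restrict the proof
above to a finite set of formulas, in the manner of~\cite{LA}.

\begin{theorem}
\label{t:finite}
Let $\Sigma$ be finite, and let the formulas occurring in $\Sigma$ and
$\Gamma \rightarrow \Delta$ have $s$ subformulas in all. Let $\Phi$ consist of
these subformulas, together with both $\Box\psi$ and $\Diamond\psi$ whenever
one of the two is among them. Then either $\Gamma \rightarrow \Delta$ has a
derivation from $\Sigma$ that uses only formulas from $\Phi$, or some Kripke
model with at most $n^{2s}$ worlds satisfies $\Sigma$ but not
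$\Gamma \rightarrow \Delta$.
\end{theorem}

\begin{proof}
The set $\Phi$ is closed under subformulas and has at most $2s$ elements.
Repeat Section~\ref{s:proof} with $\Phi \times [1,n]$ in place of $\Lambda$,
allowing only derivations whose formulas lie in $\Phi$. Saturated sets are now
functions from $\Phi$ to $[1,n]$, so there are at most $n^{2s}$ of them. Give
the variables outside $\Phi$ the value $1$ at every world.

Since $\Box\psi \in \Phi$ if and only if $\Diamond\psi \in \Phi$, the
condition $v \cap u^\times = \emptyset$ means that the inequalities
in~\eqref{eq:R} hold whenever either formula lies in $\Phi$. Since $\Phi$ is
closed under subformulas, the sequents used in the proofs of
Lemmas~\ref{l:scott} and~\ref{l:successor}, and of Theorem~\ref{t:canonical}
for $\varphi \in \Phi$, contain only formulas from $\Phi$. The concluding
argument applies Theorem~\ref{t:canonical} only to the formulas of $\Sigma$
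and $\Gamma \rightarrow \Delta$, and these lie in $\Phi$.
\end{proof}

\begin{corollary}[cf.~\cite{KK}]
Derivability in \mvk{} from a finite set of sequents is decidable.
\end{corollary}

\begin{proof}
By soundness and Theorem~\ref{t:finite}, only derivations within $\Phi$ need
be considered. There are finitely many sequents over $\Phi$, so those
derivable in this way can be listed by starting from $\Sigma$ and the axioms
and applying the rules until nothing new appears.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AL}
A. Avron and O. Lahav (2011):
\emph{Kripke semantics for basic sequent systems}.
In: Automated Reasoning with Analytic Tableaux and Related Methods
(TABLEAUX 2011), Springer, pp.~43--57.

\bibitem{Bou}
F. Bou, F. Esteva, L. Godo, and R.\,O. Rodr\'{\i}guez (2011):
\emph{On the minimum many-valued modal logic over a finite residuated
lattice}.
Journal of Logic and Computation 21(5), pp.~739--790.

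\bibitem{Fitting}
M.\,C. Fitting (1991):
\emph{Many-valued modal logics}.
Fundamenta Informaticae 15(3--4), pp.~235--254.

\bibitem{KF}
M. Kaminski and N. Francez (2021):
\emph{Calculi for many-valued logics}.
Logica Universalis 15(2), pp.~193--226.

\bibitem{KK}
A. Karniel and M. Kaminski (2024):
\emph{Many-valued modal logic}.
In: Non-Classical Logics 2024 (NCL'24), Electronic Proceedings in Theoretical
Computer Science, pp.~121--137. arXiv:2501.00489.

\bibitem{LA}
O. Lahav and A. Avron (2013):
\emph{A unified semantic framework for fully structural propositional sequent
systems}.
ACM Transactions on Computational Logic 14(4).

\bibitem{Scott}
D. Scott (1974):
\emph{Completeness and axiomatizability in many-valued logic}.
In: Proceedings of the Tarski Symposium, Proceedings of Symposia in Pure
Mathematics 25, American Mathematical Society, pp.~411--435.

\bibitem{SS}
D.\,J. Shoesmith and T.\,J. Smiley (1978):
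\emph{Multiple-Conclusion Logic}.
Cambridge University Press.

\bibitem{Takano}
M. Takano (1994):
\emph{Subformula property in many-valued modal logics}.
Journal of Symbolic Logic 59(4), pp.~1263--1273.

\end{thebibliography}

\end{document}
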